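# Safe System Identification with Locally Minimax Variance under Arbitrary Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the Markov parameters of a partially observed linear system from one trajectory of length $N$, with bounded noise and hard limits on the input and output. For small white noise, Mao, He and Zhao stated an error of order $N^{-1/2}$ and a deviation of order $N^{-1}$ with respect to the last batch of data. We determine the best constant in the mean squared error when the noise is any bounded sequence that does not depend on the experimenter's randomization. We assume a smooth identifiable model structure and a known linear controller that keeps the plant, which may be unstable, strictly inside the limits. The local minimax mean squared error over all safe feedback designs and all estimators is asymptotically $V(\theta)/N$, where $V$ is the limit of the values of finite-horizon games. An online input design attains this constant up to any $\varepsilon>0$. Changing any $l$ noise samples moves its estimate by $O(l/N)$, which is the optimal order. The safety and deviation guarantees hold surely on small parameter balls, and with probability $1-e^{-\Omega(N)}$ on any compact parameter set.

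## I. Introduction

System identification builds a dynamical model from measured inputs and outputs. The experimenter usually chooses the input, and this choice governs the accuracy of the model. On a running plant, the input must also keep the actuators and the output within prescribed limits.

Mao, He and Zhao [1] posed this problem for linear systems with bounded process and output noise. Their aim is an online input design that is safe, minimizes the variance of the estimated Markov parameters, and limits the deviation between estimates produced by different noise realizations. Their main results, Theorems 7 and 8 of [1], state an $O(N^{-1/2})$ error and an $O(N^{-1})$ deviation.

### A. Motivation

These results leave three questions open. First, the smallest achievable variance is not identified. The input is optimized for one particular estimator, and there is no lower bound. Second, the noise must be white and zero-mean, and terms quadratic in it are discarded. The tail bound also takes it to be Gaussian. Third, the deviation bound varies only the last batch of noise [1, Appendix G]. An earlier perturbation is harder to control, because an online design feeds it back into all later inputs.

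### B. Contribution

We answer these questions under two assumptions, which replace those of [1]. The model structure is smooth and identifiable, and a strictly safe linear controller is known. The noise is any sequence within the amplitude bounds that is fixed independently of the experimenter's random seed.

- We determine the local asymptotic minimax variance $V(\theta)/N$ over all estimators and all safe input laws, including nonlinear and randomized feedback. A game of horizon $L$ gives $V(\theta)$ within a factor $1+O(L^{-1/8})$ (Theorem 3).
- We give an online design whose mean squared error is at most $(V(\theta)+\varepsilon)/N$ for large $N$, at every plant of a compact set, with a sub-Gaussian tail (Theorem 4).
- For the same design, changing any $l$ noise samples changes the estimate by $O(l/N)$. No safe, uniformly consistent procedure has a smaller order (Theorems 2 and 4).

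On a general compact set, the safety and deviation guarantees can fail with exponentially small probability. On a small enough ball they always hold. We make no claim of computational efficiency.

Section II reviews earlier work and Section III formulates the problem. Section IV gives the lower bounds, and Section V gives the design and the main theorems. Section VI works out an example, and Section VII concludes.

## II. Related Work

*1) Finite-Sample Identification:* Rates of order $N^{-1/2}$, up to logarithms, are known for the Markov parameters of stable plants under stochastic noise [2] and under adversarial noise independent of the input [3]. Unstable plants in closed loop are treated in [4]. These works do not optimize the excitation. For fully observed systems, the faster rate $N^{-1}$ is possible, up to logarithms, when i.i.d. noise visits the boundary of its support often enough [5], [6]. Theorem 1 excludes such a rate uniformly over all bounded noise.

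*2) Identification under Arbitrary Noise:* If the noise may depend on the input, the worst-case error generally does not vanish. See [7], and [8] for recent experiment design in that setting. Randomized inputs restore consistency against noise that is independent of them [9], [10], and we use this idea. Least favourable laws for i.i.d. noise go back to Huber [11] and to Polyak and Tsypkin [12].

*3) Input Design:* Instance-dependent upper and lower bounds for active identification under stochastic noise appear in [13], [14]. Min-max design over the unknown parameter is studied in [15], and online design with probabilistic safety in [16]. We know of no earlier exact constant for partially observed plants with hard limits and arbitrary bounded noise.

Several of our tools are classical. The payoff (6) adapts Huber's variational formula for Fisher information [11]. The design update follows Wynn's sequential rule [17], used against an adversary in the spirit of Blackwell [18]. The estimate is a one-step estimator with Hansen's weighting [19]. The lower bound uses the van Trees argument [20].

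| Work | Noise | Hard limits | Squared error | Deviation |
|---|---|---|---|---|
| [1] | small, white | yes | $O(1/N)$ | $O(1/N)$, last batch |
| [2] | Gaussian | no | $\tilde O(1/N)$ | – |
| [3], stable plants | adversarial | no | $\tilde O(1/N)$ | – |
| This paper | any bounded, independent of the seed | yes | $(V(\theta)+\varepsilon)/N$, with $V$ locally optimal | order $l/N$, any $l$ samples |

## III. Preliminaries and Problem Formulation

### A. Basic Model and Problem Formulation

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+v(k),\qquad y(k)=Cx(k)+w(k),\tag{1}$$
with $x\in\mathbb R^m$, $y\in\mathbb R^n$ and $u\in\mathbb R^p$. The matrices depend on an unknown $\theta$ in an open set $\mathcal O\subset\mathbb R^{n_\theta}$. The unknown initial state lies in a compact set containing $0$. For a fixed $t$, the target is
$$G=G(t)=[CA^{t-1}B,\ \dots,\ CAB,\ CB].$$
Write $g(\theta)=\operatorname{vec}G\in\mathbb R^q$, and let $J_\theta$ be the Jacobian of $g$.

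Fix positive bounds $v_{\rm M},w_{\rm M},u_{\rm M},y_{\rm M}$. A noise record $\xi=(v,w)$ is *admissible* if $\|v(k)\|_\infty\le v_{\rm M}$ and $\|w(k)\|_\infty\le w_{\rm M}$ at all times. For $z=(u,y)$ put
$$|z|=\max\{\|u\|_\infty/u_{\rm M},\ \|y\|_\infty/y_{\rm M}\}.$$

A *procedure* draws a random seed, chooses $u(k)$ as a Borel function of the seed and $y(0),\dots,y(k)$, and returns $\hat G$ after $N$ samples. It is *safe on* $\Theta\subset\mathcal O$ if $|z(k)|\le1$ for all $k<N$, for every $\theta\in\Theta$, initial state, admissible record and seed.

Unless stated otherwise, expectations are over the seed, with the record held fixed. Random admissible noise that is independent of the seed is covered by conditioning.

- **P1 (identification variance).** Determine
$$\mathcal R_N(\Theta)=\inf_{\text{safe on }\Theta}\ \sup_{\theta\in\Theta,\ x(0),\ \xi}\mathbb E\|\hat G-G\|_{\rm F}^2 .$$
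- **P2 (maximum identification deviation).** Run a procedure on two admissible records $\xi,\xi'$ that differ at no more than $l$ times, with the same plant, initial state and seed. Determine the best order of
$$D_N(l)=\sup\|\hat G(\xi)-\hat G(\xi')\|_{\rm F},$$
where the supremum is over all these choices with $\theta\in\Theta$.

### B. Notations and Assumptions

**Assumption 1.** The map $\theta\mapsto(A,B,C)$ is smooth. The map $\theta\mapsto G(2m)$ is injective on $\mathcal O$, and so is its differential at every point.

This covers identifiable gray-box structures and the usual canonical forms of minimal systems.

**Assumption 2.** A controller
$$\hat x(k+1)=A_c\hat x(k)+B_cu(k)+K_c\eta(k),\qquad \eta=y-C_c\hat x,\qquad u=F_c\hat x+r,\tag{2}$$
with $\hat x(0)=0$ is known, and $A_c+B_cF_c$ and $A_c-K_cC_c$ are Schur stable. For every $\theta\in\mathcal O$, the loop (1)–(2) is exponentially stable. There is $\kappa\in(0,1)$ such that $r=0$ gives $|z(k)|\le1-\kappa$ for all $k$, $\theta$, initial states and admissible records.

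The matrix $A$ need not be stable. Any causal input law can be written as (2) with a suitable causal *excitation* $r$, so the controller does not restrict the design. Observing $\eta$ is equivalent to observing $y$.

By (2), $z=\Gamma\eta+\Gamma'r$ for fixed stable causal filters $\Gamma,\Gamma'$. Hence
$$\eta=P_\theta r+d,\qquad d=H_\theta\xi+o,\qquad z=R_\theta r+\Gamma d,\tag{3}$$
where $o$ is the decaying response to $x(0)$ and $R_\theta=\Gamma P_\theta+\Gamma'$. These filters are causal, and $P_\theta$ is strictly causal. Their impulse responses, and the $\theta$-derivatives of those responses, decay exponentially, uniformly on compact sets.

Let $\mathcal D_\theta=\{H_\theta\xi:\ \xi\text{ admissible on }\mathbb Z\}$. We use three facts.

- **(F1)** Since $A_c-K_cC_c$ is stable, $r$ is a stable causal filter of $z$. This filter is a left inverse of $R_\theta$. In particular, safe procedures have uniformly bounded excitation.
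- **(F2)** The filter $E_\theta=\operatorname{diag}(-B,I)\Gamma$ satisfies $H_\theta E_\theta=I$. Indeed, the noise $E_\theta d$ keeps $x\equiv0$ and produces $\eta=d$.
- **(F3)** $|(\Gamma d)(k)|\le1-\kappa$ for all $d\in\mathcal D_\theta$ and all $k$, by Assumption 2.

Unmarked norms are Euclidean or Frobenius, and $\|\xi\|_1=\sum_k\|\xi(k)\|$. Balls are closed and have positive radius. The letter $c$ denotes positive constants that do not depend on $N$, the record or the seed.

## IV. Limits on Identification Variance and Deviation

This section first gives a coarse safe estimate. It then defines the finite-horizon game and states the lower bounds for P1 and P2.

### A. Coarse Identification

**Lemma 1.** For each compact $\Theta'\subset\mathcal O$ and each $N_0\ge4m$, there is a procedure of length $N_0$ that is safe on $\Theta'$ and remains safe if $r=0$ afterwards. Its excitation does not depend on the data. For $\theta\in\Theta'$ and $\tau\ge0$, its estimate $\tilde\theta$ satisfies
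$$\Pr\{\|\tilde\theta-\theta\|>c\tau/\sqrt{N_0}\}\le2e^{-\tau^2/2},\qquad \|\tilde\theta(\xi)-\tilde\theta(\xi')\|\le c\|\xi-\xi'\|_1/N_0 .$$

The proof is in Appendix A.

### B. Identification Variance

Fix an integer $L\ge2/\kappa$. A *policy* at $\theta$ is a map $\mu:\mathbb R^{nL}\to\mathbb R^{pL}$ from the disturbance on $[0,L)$ to the excitation on $[0,L)$. It must be causal, and smooth with all derivatives bounded (including order zero). Extending $\mu(d)$ by zero, we also require for all $d\in\mathcal D_\theta$ that
$$|(R_\theta\mu(d)+\Gamma d)(k)|\le1-2/L\qquad(0\le k<L),\tag{4}$$
$$|(R_\theta\mu(d))(k)|\le k^{-2}\qquad(k\ge L).\tag{5}$$
These margins allow policies to be run one after another.

A *scheme* is a finite list $(\omega_s,\mu_s,\psi_s)$. The $\omega_s$ are probabilities summing to one, and the $\mu_s$ are policies. The test functions $\psi_s:\mathbb R^{nL}\to\mathbb R^q$ are smooth with all derivatives bounded, and $\sum_s\omega_s\psi_s\equiv0$. Thus $\psi_s(d)$ has mean zero over the random label $s$, whatever $d$ is.

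Let $X_\theta(r)$ be the $nL\times n_\theta$ Jacobian of $\theta\mapsto(P_\theta r)|_{[0,L)}$. For $h\in\mathbb R^{n_\theta\times q}$, the *payoff* of a scheme is
$$\mathcal P_{\theta,h}(d)=\frac1L\sum_s\omega_s\Big\{2\operatorname{tr}\big[\nabla\psi_s(d)\,X_\theta(\mu_s(d))\,h\big]-\|\psi_s(d)\|^2\Big\}.\tag{6}$$
Define
$$I_L(\theta,h)=\sup_{\text{schemes}}\ \min_{d\in\mathcal D_\theta}\mathcal P_{\theta,h}(d),\qquad V_L(\theta)=\sup_h\big\{2\operatorname{tr}(J_\theta h)-I_L(\theta,h)\big\}.\tag{7}$$
The quantity $I_L$ is the information per sample, in the directions $h$, that a safe design can guarantee. It is nonnegative, and scaling the test functions shows that $I_L(\theta,\lambda h)=\lambda^2I_L(\theta,h)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\Theta\subset\mathcal O$ be compact. There are $c$ and $L_0$ such that, for all $L\ge L_0$, $\theta_0\in\Theta$ and $h$,
$$\|h\|^2/c\le I_L(\theta_0,h)\le c\|h\|^2.\tag{8}$$
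Moreover, for each such $L,\theta_0$ and each $\varepsilon>0$, every ball $\mathcal B$ in a sufficiently small neighborhood of $\theta_0$ satisfies
$$\liminf_{N\to\infty}N\mathcal R_N(\mathcal B)\ge\frac{V_L(\theta_0)}{1+cL^{-1/8}}-\varepsilon .$$

The proof is in Appendix B.

### C. Maximum Identification Deviation

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal B\subset\mathcal O$ be a ball whose centre $\theta_0$ has $J_{\theta_0}\ne0$. Consider procedures that are safe on $\mathcal B$ and whose worst-case mean squared error on $\mathcal B$ tends to zero. For large $N$ they must be randomized, and $D_N(l)\ge l/(cN)$ for $1\le l\le N$.

*Proof.* Take $x(0)=0$ and $\theta_1\in\mathcal B$ with $g(\theta_1)\ne g(\theta_0)$. For a given seed, let $r$ be the excitation produced on the noise-free plant $\theta_1$. By (F1), the record $\xi=E_{\theta_0}(P_{\theta_1}-P_{\theta_0})r$ is admissible on $[0,N)$ if $\theta_1$ is close enough to $\theta_0$. By (3) and induction on time, the plant $\theta_0$ with record $\xi$ produces the same data. For a deterministic procedure $\xi$ is a fixed record, which contradicts uniform consistency.

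For large $N$, some seed makes the noise-free estimates at $\theta_0$ and $\theta_1$ differ by at least $\|g(\theta_1)-g(\theta_0)\|/2$. Fix that seed and the plant $\theta_0$. Pass from the zero record to $\xi$ in $\lceil N/l\rceil$ steps, each changing at most $l$ samples. One of these steps moves the estimate by at least $l/(cN)$. ∎

## V. Input Design for the Minimax Variance

The design works in epochs. Before each epoch it computes the directions in which the target is still poorly determined. It then runs schemes that guarantee information in those directions against every disturbance.

### A. Input Design Algorithm

The algorithm takes a compact $\Theta\subset\mathcal O$, a length $L\ge2/\kappa$, a tolerance $\varepsilon\in(0,1/4)$, and a continuous $\bar V:\mathcal O\to[0,\infty)$ with $\bar V\ge V_L$ on $\Theta$. Fix a compact neighborhood $\Theta'\subset\mathcal O$ of $\Theta$, and put
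$$U=\bar V+\varepsilon,\qquad\alpha=\varepsilon^2,\qquad\beta=\frac{\varepsilon^2}{q+3},\qquad\mathcal H=\Big\{h:\|h\|\le\max_{\Theta'}\|J_\theta\|/\alpha\Big\}.$$

*1) Library of Schemes:* By (7) and homogeneity, $I_L(\theta,h)\ge(\operatorname{tr}J_\theta h)^2/U(\theta)$ on $\Theta$. For each $a=(\theta_a,h_a)\in\Theta\times\mathcal H$, choose a scheme at $\theta_a$ whose payoff on $\mathcal D_{\theta_a}$ exceeds this bound minus $\beta$.

By continuity, there are an open neighborhood $O_a$ of $a$ and a number $\rho_a>0$ with the following property. Suppose that $(\vartheta,h)\in O_a$, that $\|\theta-\vartheta\|\le\rho_a$, that $\xi$ is admissible, and that $\hat d$ is within $\rho_a$ of $H_\theta\xi$ on $[0,L)$. Then
$$\mathcal P_{\vartheta,h}(\hat d)>(\operatorname{tr}J_\vartheta h)^2/U(\vartheta)-\beta,\tag{9}$$
and, for all labels $s$ and all $k\ge0$,
$$\big|\big(R_\theta\mu_s(\hat d)-R_{\theta_a}\mu_s(H_{\theta_a}\xi)\big)(k)\big|\le\frac1{8L(1+k)^2},\qquad\big|\big(\Gamma(H_\theta-H_{\theta_a})\xi\big)(k)\big|\le\frac1{4L}.\tag{10}$$

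Keep a finite subcover. Choose nonnegative Lipschitz functions $\chi_a$, supported in $O_a$, that sum to one near $\Theta\times\mathcal H$. Then fix, in this order, a small $\beta'>0$, a large integer $M$ and a small $\rho>0$, as required in Appendix C.

*2) Initialization:* Run Lemma 1 on $\Theta'$ for $\lfloor\varepsilon N\rfloor$ samples to obtain $\tilde\theta$. If $\operatorname{dist}(\tilde\theta,\Theta)>3\rho$, stop exciting and return $0$. Otherwise put $J=J_{\tilde\theta}$ and $S_0=\alpha I$.

Reserve the end of the experiment for $M$ epochs. Each consists of $K=\lfloor(1-2\varepsilon)N/(ML)\rfloor$ blocks of length $L$. Use $r=0$ until the first epoch begins. The seed contains an independent label for every pair of a block and a scheme, drawn with that scheme's probabilities.

*3) Design of Input:* At the start of epoch $j$, put $h_j=S_{j-1}^{-1}J^\top$. Split $[0,1]$, in a fixed order, into open intervals $\mathcal I_a$ of lengths $\chi_a(\tilde\theta,h_j)$. In block $i\in\{1,\dots,K\}$, scheme $a$ has gain
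$$\gamma_{i,a}=\min\{1,\ \operatorname{dist}(i/K,\mathbb R\setminus\mathcal I_a)/\beta'\}.$$
The gains are Lipschitz in $(\tilde\theta,h_j)$, and at most one is nonzero in each block. Write $\gamma_i$ and $s_i$ for the gain and label of the active scheme, with $\gamma_i=0$ if there is none.

Let $\hat d_i$ be the restriction of the residual $\hat d=\eta-P_{\tilde\theta}r$ to block $i$. On that block, apply
$$r=\gamma_i\,\mu_{s_i}(\hat d_i).$$
This law is causal because $P_{\tilde\theta}$ is strictly causal.

*4) Identification:* At the end of epoch $j$, compute
$$\bar\psi_j=\frac1{KL}\sum_i\gamma_i\psi_{s_i}(\hat d_i),\qquad\Lambda_j=\frac1{KL}\sum_i\gamma_i^2\sum_s\omega_s\nabla\psi_s(\hat d_i)X_{\tilde\theta}(\mu_s(\hat d_i)),$$
$$\Sigma_j=\beta I+\frac1{KL}\sum_i\gamma_i^2\sum_s\omega_s\psi_s(\hat d_i)\psi_s(\hat d_i)^\top,\qquad S_j=S_{j-1}+\frac1M\Lambda_j^\top\Sigma_j^{-1}\Lambda_j .$$
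The inner sums run over the scheme active in block $i$. The final estimate is
$$\operatorname{vec}\hat G=\hat g=g(\tilde\theta)+JS_M^{-1}\,\frac1M\sum_{j=1}^M\Lambda_j^\top\Sigma_j^{-1}\bar\psi_j .\tag{11}$$

### B. Performance Analysis

**Lemma 2.** Let $\mathcal E=\{\|\tilde\theta-\theta\|\le\rho\}$. For large $N$, the following hold uniformly over all $\theta$ within distance $\rho$ of $\Theta$, all initial states and all admissible $\xi$.

1. $N\,\mathbb E\|\hat G-G\|_{\rm F}^2\le\bar V(\theta)+c_0\varepsilon$, where $c_0$ depends only on the model, the controller, $\Theta'$ and $\max_{\Theta'}\bar V$.
2. $\Pr\{\|\hat G-G\|_{\rm F}^2>c(1+\tau)^2/N\}\le2e^{-\tau^2/2}$ for all $\tau\ge0$.
3. $\Pr(\mathcal E)\ge1-2e^{-N/c}$. On $\mathcal E$, $|z(k)|\le1$ for all $k<N$, and $\|\hat G(\xi)-\hat G(\xi')\|_{\rm F}\le c\|\xi-\xi'\|_1/N$ for all admissible $\xi'$.

The proof is in Appendix C.

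**Remark 1.** Take $\Theta=\{\theta_0\}$ and $\bar V\equiv V_L(\theta_0)$. Let $\mathcal B$ be a ball about $\theta_0$ of radius at most $\rho/2$, and project $\tilde\theta$ onto $\mathcal B$. For $\theta\in\mathcal B$, this preserves Lemma 1 and makes $\mathcal E$ certain. The procedure is then safe on $\mathcal B$.

We can now solve P1. Let $\mathcal B(\theta,\delta)$ be the ball with centre $\theta$ and radius $\delta$.

**Theorem 3.** Under Assumptions 1 and 2, the limit $V(\theta)=\lim_{L\to\infty}V_L(\theta)$ exists for every $\theta\in\mathcal O$, and
$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}N\mathcal R_N(\mathcal B(\theta,\delta))=\lim_{\delta\downarrow0}\limsup_{N\to\infty}N\mathcal R_N(\mathcal B(\theta,\delta))=V(\theta).$$
The function $V$ is finite and continuous, and it is positive wherever $J_\theta\neq0$. On each compact set, $V\le V_L\le(1+cL^{-1/8})V$ for all large $L$.

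*Proof.* Call the two iterated limits $V^-$ and $V^+$. They exist because $\mathcal R_N$ is monotone in the set. Fix $\theta_0$, a large $L$ and $\varepsilon>0$. By Theorem 1 and Remark 1, all $\theta$ near $\theta_0$ satisfy
$$\frac{V_L(\theta_0)}{1+cL^{-1/8}}-\varepsilon\le V^-(\theta)\le V^+(\theta)\le V_L(\theta_0)+\varepsilon.\tag{12}$$
Put $\theta=\theta_0$, and let $\varepsilon\to0$ and then $L\to\infty$. This gives $V^-=V^+=\lim V_L$, with the stated rate. Continuity then follows from (12). Finally, (8) gives $\|J_\theta\|^2/c\le V_L(\theta)\le c\|J_\theta\|^2$. ∎

In particular, $V$ does not depend on which controller is used in Assumption 2. The next theorem is the improvement of [1, Theorems 7 and 8].

**Theorem 4.** Let Assumptions 1 and 2 hold, let $\Theta\subset\mathcal O$ be compact, and let $\varepsilon>0$. There are a constant $c$ and, for all large $N$, a procedure with the following properties for every $\theta\in\Theta$, every initial state and every admissible record $\xi$.

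1. *Variance:*
$$\mathbb E\|\hat G-G\|_{\rm F}^2\le\frac{V(\theta)+\varepsilon}{N}.$$
2. *Tail:* for all $\tau\ge0$,
$$\Pr\Big\{\|\hat G-G\|_{\rm F}^2\le\frac cN(1+\tau)^2\Big\}\ge1-2e^{-\tau^2/2}.$$
3. *Safety and deviation:* with probability at least $1-2e^{-N/c}$, the input and output limits hold at all times $k<N$, and
$$\|\hat G(\xi)-\hat G(\xi')\|_{\rm F}\le\frac cN\|\xi-\xi'\|_1\quad\text{for all admissible }\xi'.$$

Given $\theta_0\in\mathcal O$ and $\varepsilon$, if $\Theta$ is a small enough ball about $\theta_0$, then statement 3 holds for every seed. In that case the procedure is safe on $\Theta$, and $D_N(l)\le cl/N$ for all $l$.

*Proof.* By Theorem 3, we can choose $L$ so that the continuous function $\bar V=V+\varepsilon/2$ dominates $V_L$ on $\Theta$. Apply Lemma 2 with a small enough tolerance. For the last claim, use Remark 1 and the continuity of $V$. ∎

**Remark 2.** The record $\xi'$ may be chosen with knowledge of the seed. The lower bounds concern surely safe procedures, so the upper and lower bounds refer to the same class of procedures on small balls. On a general compact set, Theorem 4 reaches the same constant without knowing such a ball, at the price of an exponentially small failure probability.

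## VI. A Worked Example

Consider the scalar model $y(k)=\sum_{i=1}^t\theta_iu(k-i)+w(k)$ with the zero controller, and let $y_{\rm M}$ be large enough to be inactive. Process noise may be omitted here, because $E_\theta$ acts only through $w$. Order $g$ so that $J_\theta=I$. We show that
$$V=\frac{t\,w_{\rm M}^2}{\pi^2u_{\rm M}^2}.$$

For the lower bound, use the classical density $w_{\rm M}^{-1}\cos^2(\pi x/2w_{\rm M})$ on $[-w_{\rm M},w_{\rm M}]$, whose Fisher information is $\pi^2/w_{\rm M}^2$ [12]. Integrate (6) against its $L$-fold product, as in Step 1 of Appendix B. This gives $I_L(\theta,\lambda I)\le\lambda^2t\pi^2u_{\rm M}^2/w_{\rm M}^2$, and optimizing over $\lambda$ gives the bound.

For the upper bound, let the label be $L-t$ independent signs, applied with amplitude $(1-2/L)u_{\rm M}$. Fix $0<b<\pi/(2w_{\rm M})$. Let $\varphi$ be smooth and compactly supported, with $\varphi(x)=2b\tan(bx)$ on $[-w_{\rm M},w_{\rm M}]$. On that interval $2\varphi'-\varphi^2=4b^2$. Take $\psi_s(d)=t^{-1}(\operatorname{tr}h)X_\theta(\mu_s)^\top\varphi(d)$, with $\varphi$ applied entrywise. The payoff is
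$$4b^2u_{\rm M}^2(\operatorname{tr}h)^2/t+O(\|h\|^2/L).$$
By (8), $V\le t/(4b^2u_{\rm M}^2)$. Now let $b\uparrow\pi/(2w_{\rm M})$.

For comparison, consider cross-correlation with a white $\pm u_{\rm M}$ input. At $\theta=0$ with $|w|\equiv w_{\rm M}$, its constant is $tw_{\rm M}^2/u_{\rm M}^2$, which is larger by the factor $\pi^2$.

## VII. Conclusion

For identifiable linear models with a known strictly safe controller, we determined the local minimax variance of safe identification under bounded noise that is independent of the seed. One online design approaches this variance and also attains the optimal order of the maximum identification deviation.

Three problems remain open: (i) computing $V_L$ and the schemes efficiently; (ii) bounding the sample size needed for a given $\varepsilon$; (iii) finding the exact constant when sure safety is required on a large parameter set.

## Appendix

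We use the following inequality of Pinelis [21, Theorem 3.5]. If a martingale in a Euclidean space starts at zero and its increments have norms at most $b_i$, then its final norm exceeds $\tau(\sum_ib_i^2)^{1/2}$ with probability at most $2e^{-\tau^2/2}$.

### A. Proof of Lemma 1

For $k<N_0$ put $r(k)=\gamma_0\varsigma(k)$, where the entries of the $\varsigma(k)$ are independent uniform signs. Choose $\gamma_0>0$ so that $|R_\theta r|\le\kappa/2$ at all times for $\theta\in\Theta'$. Safety follows from Assumption 2.

For $1\le l\le2m$, define
$$\hat P_l=\frac1{\gamma_0(N_0-2m)}\sum_{k=0}^{N_0-2m-1}\eta(k+l)\varsigma(k)^\top.$$
Since $d$ is fixed, the mean of $\hat P=(\hat P_l)_l$ is the list $\Pi(\theta)$ of the first $2m$ impulse response coefficients of $P_\theta$. Changing one $\varsigma(k)$ changes $\hat P$ by $O(1/N_0)$. Pinelis's inequality for the Doob martingale therefore gives the required tail bound for $\hat P-\Pi(\theta)$. Changing the record changes $\hat P$ by $O(\|\xi-\xi'\|_1/N_0)$.

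Split $R_\theta=\Gamma P_\theta+\Gamma'$ into its input and output rows $R^u,R^y$. The leading coefficient of $R^u$ is $I$, and the plant transfer function is $R^y(R^u)^{-1}$. Thus $G(2m)$ is a polynomial function of $\Pi(\theta)$. By Assumption 1, $\Pi$ is an injective immersion, so its inverse is Lipschitz on the compact set $\Pi(\Theta')$. Extend this inverse coordinatewise to a globally Lipschitz map, and apply it to $\hat P$ to obtain $\tilde\theta$. ∎

### B. Proof of Theorem 1

Fix $\theta_0\in\Theta$ and $h\ne0$, and write $X=X_{\theta_0}$. The constants $c,c_1,c_2,c_3$, and the $O$-terms in Steps 1–4, do not depend on $L$, $h$ or $\theta_0$.

**Step 1: Scores.** Fix a probability density $f_0$ on $[-1,1]$ whose square root is smooth on $\mathbb R$. Let $e\in\mathbb R^{nL}$ have independent coordinates with density $\sigma^{-1}f_0(\cdot/\sigma)$. Let $f$ be the smooth density of $\zeta=\zeta_0+e$, where $\zeta_0$ is bounded and independent of $e$.

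Call a bounded Borel $nL\times q$ matrix function $Y(\zeta)$ *predictable* if its rows for time $k$ depend only on $\zeta(0),\dots,\zeta(k-1)$. Put $Z_Y=-Y^\top\nabla f/f$. With norms and inner products in $L^2(f)$,
$$\int Z_Yf=0,\qquad\|Z_Y\|_f^2\le c\sigma^{-2}\sup_{\operatorname{supp}f}\|Y\|^2,\qquad\int\operatorname{tr}(\nabla\psi\,Y)f=\langle\psi,Z_Y\rangle_f\tag{13}$$
for smooth $\psi$. The two identities follow by integrating by parts in each coordinate, since the corresponding row of $Y$ does not depend on that coordinate. For the inequality, note that $\nabla f/f$ is the conditional expectation, given $\zeta$, of the logarithmic gradient of the density of $e$. Apply Jensen's inequality. Conditionally on $\zeta_0$, the resulting sum over time has orthogonal terms, which gives the bound.

First take $\zeta_0=0$ and a small constant $\sigma$. By (F2), the support of $f$ consists of restrictions of elements of $\mathcal D_{\theta_0}$. By (4), (5), (F1) and (F3), all policies are uniformly bounded there at each time. Integrating (6) against $f$ gives
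$$\min_d\mathcal P_{\theta_0,h}(d)\le L^{-1}\max_s\|Z_{X(\mu_s)h}\|_f^2\le c\|h\|^2.$$
This is the upper bound in (8). Write $I_L=I_L(\theta_0,h)$ from now on.

**Step 2: A least favourable noise.** Mixing two schemes gives a scheme. Hence the payoffs form a convex set of continuous functions on the compact set $\mathcal D_{\theta_0}|_{[0,L)}$. It is disjoint from the open convex set of functions that exceed $I_L$ everywhere. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on that compact set such that
$$\int\mathcal P_{\theta_0,h}\,d\nu\le I_L\quad\text{for every scheme}.\tag{14}$$

Put $\sigma=L^{-1/8}$ and $\lambda_i=1-c_i\sigma$ for $i=1,2$, with $c_1,c_2$ chosen below and $L$ large. Consider only $\theta$ with $\|\theta-\theta_0\|\le L^{-1/2}$. Let $\phi(k)$ and $\bar\phi(k)$ be the truncations to $[0,1]$ of
$$\min(k,L-k)/\sqrt L\qquad\text{and}\qquad\min(k,L-k)/\sqrt L-2 .$$
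The shifts $\phi_i=\phi(\cdot-iL)$ satisfy $\sum_i|\phi_i(k)-\phi_i(k-l)|\le l/\sqrt L$. Therefore, for each of our filters $\Phi$ and uniformly bounded sequences $a_i$,
$$\sup_k\Big\|\sum_i\big(\Phi(\phi_ia_i)-\phi_i\Phi a_i\big)(k)\Big\|=O(L^{-1/2}).\tag{15}$$
The same holds for $\bar\phi$.

Let $\mathcal K=\{\lambda_1\phi d+e:\ d\in\mathcal D_{\theta_0},\ \|e\|_\infty\le2\sigma\}\subset\mathbb R^{nL}$. We claim that every concatenation $\bar\zeta$ of elements of $\mathcal K$ equals $H_\theta\xi$ for an admissible record $\xi$ that starts at time $0$.

To see this, write the $i$-th block as $\lambda_1\phi_iH_{\theta_0}\xi_i+e_i$ with $\xi_i$ admissible. Put
$$\xi^0=\lambda_1\sum_i\phi_i\xi_i,\qquad\xi=\xi^0+E_\theta(\bar\zeta-H_\theta\xi^0).$$
Then $H_\theta\xi=\bar\zeta$ by (F2). By (15), the correction to $\xi^0$ is $O(\sigma)$, with a constant independent of $c_1$. So $\xi$ is admissible once $c_1$ is large enough.

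From now on, $f$ is the density of $\lambda_1\phi d+e$, where $d\sim\nu$ and $e$ is as in Step 1 with the present $\sigma$. Its support lies in $\mathcal K$.

**Step 3: Safe procedures induce policies.** Let $\mathcal F$ be the family of bounded Borel causal maps $\mu$ such that $d\mapsto\lambda_2\mu(\lambda_1\phi d+e)$ satisfies (4) and (5) at $\theta_0$ whenever $\|e\|_\infty\le2\sigma$.

Take a procedure that is safe at $\theta$, with $x(0)=0$. Fix the seed, a block contained in $[0,N)$, and disturbances from $\mathcal K$ in all earlier blocks. Shift time so that the block is $[0,L)$. The excitation $r$ is then a causal Borel function of the block's disturbance $\zeta$. Truncate its entries at the bound from (F1). By Step 2, this changes nothing for $\zeta\in\mathcal K$. We claim that $\mu(\zeta)=\bar\phi r$ belongs to $\mathcal F$.

Let $\zeta=\lambda_1\phi d+e$, and let $\bar\zeta$ be the whole disturbance up to the end of the block. Safety gives $|R_\theta r+\Gamma\bar\zeta|\le1$ on the block. We have $\bar\zeta-d=O(\sigma)$ on $[\sqrt L,L-\sqrt L]$, so $\Gamma\bar\zeta-\Gamma d=O(\sigma)$ wherever $\bar\phi\neq0$. By (15),
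$$\lambda_2R_{\theta_0}(\bar\phi r)+\Gamma d=\lambda_2\bar\phi\,(R_\theta r+\Gamma\bar\zeta)+(1-\lambda_2\bar\phi)\,\Gamma d+O(\sigma),$$
with a constant independent of $c_2$. By (F3), the right side has norm at most $1-c_2\kappa\sigma+O(\sigma)$. This proves (4) for large $c_2$. Condition (5) holds for large $L$, because $\bar\phi r$ vanishes after time $L-2\sqrt L$ and $R_{\theta_0}$ decays exponentially. The claim follows.

Let $Y$ be the $\theta$-Jacobian of $P_\theta r$ on the block, with $r$ held fixed and earlier blocks included. By (15), the rows of $Y-\phi X(\mu)$ are $O(L^{-1/2})$ on $[3\sqrt L,L-3\sqrt L]$. They are $O(1)$ elsewhere. So the squared norm of this predictable matrix is $O(\sqrt L)$. Writing $Z^\mu=Z_{\phi X(\mu)h}$, we obtain from (13)
$$\|Z_{Yh}-Z^\mu\|_f\le c\sigma^{-1}L^{1/4}\|h\|=c\sigma\sqrt L\,\|h\|.\tag{16}$$

**Step 4: The scores $Z^\mu$ lie in one ball.** Take $\mu_s\in\mathcal F$, probabilities $\omega_s$, and test functions with $\sum_s\omega_s\psi_s=0$. Convolve the $\mu_s$ with a smooth probability kernel supported in $\{\|e\|_\infty\le\sigma\}$. This preserves causality. By convexity, it also preserves the conditions defining $\mathcal F$ for $\|e\|_\infty\le\sigma$. For each such $e$, the smoothed maps give a scheme
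$$\big(\omega_s,\ \lambda_2\mu_s(\lambda_1\phi\,\cdot+e),\ \lambda_1\lambda_2\psi_s(\lambda_1\phi\,\cdot+e)\big).$$
Apply (14), average over $e$, and use (13). Then shrink the kernel. The smoothed maps converge boundedly almost everywhere, and $\nabla f/f\in L^2(f)$, so
$$\sum_s\omega_s\big(2\langle\psi_s,Z^{\mu_s}\rangle_f-\|\psi_s\|_f^2\big)\le Q:=\frac{LI_L}{(\lambda_1\lambda_2)^2}.$$
Put $\bar Z=\sum_s\omega_sZ^{\mu_s}$. By density in $L^2(f)$ we may take $\psi_s=Z^{\mu_s}-\bar Z$, which gives
$$\sum_s\omega_s\|Z^{\mu_s}-\bar Z\|_f^2\le Q.$$

For a given finite family, choose the weights to maximize the left side. The first-order condition gives $\|Z^{\mu_s}-\bar Z\|_f^2\le Q$ for every $s$. Thus the closed balls of radius $\sqrt Q$ about the $Z^\mu$, $\mu\in\mathcal F$, have the finite intersection property. By weak compactness they have a common point.

Each $Z^\mu$ has mean zero and takes values in the range of $h^\top$. Project the common point onto the closed subspace of such functions, and approximate it by a smooth one. We obtain a smooth $b:\mathbb R^{nL}\to\mathbb R^{n_\theta}$, bounded with bounded gradient, such that $\int bf=0$ and
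$$\|Z^\mu-h^\top b\|_f\le\sqrt Q+\sigma\|h\|\qquad\text{for all }\mu\in\mathcal F.\tag{17}$$
The function $b$ depends neither on $N$ nor on the procedure.

**Step 5: The Bayes risk.** Under $\theta$, draw the disturbance blocks independently of each other and of the seed, with density
$$f_\theta=f\cdot\big(1-(\theta-\theta_0)^\top b\big).$$
This is a density for $\theta$ near $\theta_0$. By Step 2, every realization comes from an admissible record. Complete the last block, if necessary, with $r=0$.

For a fixed seed, $\eta\mapsto\eta-P_\theta r$ is a triangular shear and preserves Lebesgue measure. The likelihood is therefore
$$\mathsf p_\theta(\eta)=\prod_if_\theta\big((\eta-P_\theta r)|_{\text{block }i}\big).$$
The block terms of $h^\top\nabla_\theta\log\mathsf p_\theta$ are martingale differences, by predictability and $\int bf=0$. As $\theta\to\theta_0$, each term equals $Z_{Yh}-h^\top b+o(1)$, and $f_\theta/f\to1$. Both statements hold uniformly over safe procedures and over $N$.

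By (16) and (17), in a small enough neighborhood of $\theta_0$ each complete block has second moment at most $L\tilde I$, where
$$\sqrt{\tilde I}=\frac{\sqrt{I_L}}{\lambda_1\lambda_2}+c\sigma\|h\|.\tag{18}$$
An incomplete last block contributes an amount bounded in $N$, by (13).

Let $\mathcal B$ be a ball in this neighborhood. Draw $\theta$ from a density $\varpi$ whose square root is smooth and supported in the interior of $\mathcal B$. Put $W=h^\top\nabla_\theta\log(\varpi\mathsf p_\theta)$. Under the joint law, $\mathbb E\|W\|^2\le N\tilde I+O(1)$. For an estimator of finite risk, integration by parts in $\theta$ gives
$$\mathbb E\langle\hat g-g(\theta),W\rangle=\mathbb E\operatorname{tr}(J_\theta h).$$
Since $N\|a\|^2\ge2\langle a,W\rangle-\|W\|^2/N$ for every vector $a$,
$$\liminf_{N\to\infty}N\mathcal R_N(\mathcal B)\ge2\min_{\theta\in\mathcal B}\operatorname{tr}(J_\theta h)-\tilde I.\tag{19}$$

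The derivation of (19) works for any smooth $\mathbb R^q$-valued target. Apply it to $\theta\mapsto\lambda h^\top\theta$. By Lemma 1 on a compact neighborhood of $\Theta$, the left side is then at most $c_3\lambda^2\|h\|^2$. Taking $\lambda=1/c_3$ yields $\tilde I\ge\|h\|^2/c_3$.

Substituting this in (18) gives $\tilde I\le(1+c\sigma)I_L$ for large $L$, and hence the lower bound in (8). By homogeneity,
$$\sup_h\{2\operatorname{tr}(J_{\theta_0}h)-(1+c\sigma)I_L(\theta_0,h)\}=V_L(\theta_0)/(1+c\sigma).$$
Choose a nearly optimal $h\neq0$ in (19) and shrink the neighborhood. ∎

### C. Proof of Lemma 2

Put $\delta=\theta-\tilde\theta$. The bound on $\Pr(\mathcal E)$ follows from Lemma 1. Policies and test functions are bounded, $S_j\succeq\alpha I$, and $\Sigma_j\succeq\beta I$. So $r$ and $\hat g$ are always bounded uniformly in $N$. Moreover,
$$\hat d=d+(P_\theta-P_{\tilde\theta})r.\tag{20}$$
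During the epochs, the responses to $x(0)$ and to the initial excitation are exponentially small in $N$. Choose $\rho$ so small that, when $\|\delta\|\le2\rho$ and $N$ is large, the following hold:

- the algorithm is well defined, and the segment from $\theta$ to $\tilde\theta$ lies in $\Theta'$;
- inequalities (9) and (10) apply to the active scheme, at both $\hat d_i$ and the true block $d_i$;
- $U(\tilde\theta)\le\bar V(\theta)+2\varepsilon$.

**Step 1: Safety.** Before the first epoch, safety follows from Lemma 1. Work on $\mathcal E$ and consider a time inside a block. Replace the response to each block by its nominal version in (10). Replace $\Gamma H_\theta\xi$ by the nominal version for the active scheme, if there is one. The total error is at most
$$\frac1{8L}\sum_{k\ge0}\frac1{(1+k)^2}+\frac1{4L}\le\frac1{2L}.$$
By (4), (F3) and convexity, the current block and the disturbance together contribute at most $1-2/L$. By (5), earlier blocks contribute at most $\sum_{i\ge1}(iL)^{-2}\le1/L$. Hence $|z(k)|\le1-1/(2L)+o(1)\le1$.

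**Step 2: Growth of information.** Run the recursion for $h_j,\gamma_{i,a},\Lambda_j,\Sigma_j,S_j$ with $d$ in place of $\hat d$, and mark the results by a star. The formulas for $\Lambda_j$ and $\Sigma_j$ average over the labels. The starred quantities therefore depend only on $\tilde\theta$ and $d$. The recursion has $M$ Lipschitz steps, so by (20) each actual quantity differs from its starred version by $O(\|\delta\|)$.

Put
$$F_j=\operatorname{tr}\big(J(S_j^*)^{-1}J^\top\big),\qquad Q_j=\Lambda_j^{*\top}(\Sigma_j^*)^{-1}\Lambda_j^*,\qquad U=U(\tilde\theta).$$
Then $\operatorname{tr}(Jh_j^*)=F_{j-1}$. Completing the square gives
$$\operatorname{tr}(h_j^{*\top}Q_jh_j^*)\ge2\operatorname{tr}(\Lambda_j^*h_j^*)-\operatorname{tr}\Sigma_j^*=\frac1K\sum_i\gamma_i^{*2}\,\mathcal P_{\tilde\theta,h_j^*}(d_i)-q\beta,$$
where each payoff belongs to the scheme active in the starred recursion.

The average $K^{-1}\sum_i\gamma_i^{*2}$ lies between $1-O(\beta'+1/K)$ and $1$. By (9), the right side above is at least $F_{j-1}^2/U-(q+2)\beta$ for small $\beta'$ and large $N$. The $Q_j$ are bounded independently of $M$. Expanding $(S_{j-1}^*+Q_j/M)^{-1}$ to first order, with remainder $O(M^{-2})$, gives for large $M$
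$$F_j\le F_{j-1}-\frac1M\Big(\frac{F_{j-1}^2}U-\varepsilon^2\Big).$$

The sequence $F_j$ is nonincreasing. If $F_M\ge U$, then $F_{j-1}^2/U\ge U\ge\varepsilon$ for every $j$. In that case $1/F_j-1/F_{j-1}\ge(1-\varepsilon)/(MU)$, and we can sum over $j$. In either case,
$$F_M\le U/(1-\varepsilon).\tag{21}$$

**Step 3: Variance.** By (20), on $\mathcal E$,
$$\hat d_i-d_i=\big[\gamma_iX_{\tilde\theta}(\mu_{s_i}(d_i))+Y_i\big]\delta+O(\|\delta\|^2),$$
where the bounded matrix $Y_i$ is determined before block $i$. Put $\bar\psi_j^0=(KL)^{-1}\sum_i\gamma_i\psi_{s_i}(d_i)$. Taylor's formula gives
$$\bar\psi_j=\bar\psi_j^0+\frac1{KL}\sum_i\gamma_i\nabla\psi_{s_i}(d_i)\big[\gamma_iX_{\tilde\theta}(\mu_{s_i}(d_i))+Y_i\big]\delta+O(\|\delta\|^2).$$
The gains are fixed at the start of the epoch, and $\sum_s\omega_s\nabla\psi_s=0$. So the matrix multiplying $\delta$ equals $\Lambda_j^*+O(\|\delta\|)$ plus an average of bounded martingale differences.

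Let $\bar\psi_j^*$ be $\bar\psi_j^0$ computed with the starred gains. Conditionally on the past at the start of the epoch, $\bar\psi_j^0-\bar\psi_j^*$ is an average of independent centred terms of size $O(\|\delta\|)$. Lemma 1 gives $\mathbb E\|\delta\|^4=O(N^{-2})$. Consequently, on $\mathcal E$,
$$\bar\psi_j=\bar\psi_j^*+\Lambda_j^*\delta+O_2(1/N),$$
where $O_2$ denotes a bound in root mean square. Given the initialization, $\bar\psi_j^*$ has second moment $O(1/N)$. We may therefore replace the matrices in (11) by their starred versions at a further cost of $O_2(1/N)$. This gives
$$\hat g-g(\theta)=J(S_M^*)^{-1}(T-\alpha\delta)+O_2(1/N),\qquad T=\frac1M\sum_j\Lambda_j^{*\top}(\Sigma_j^*)^{-1}\bar\psi_j^*.$$

Given the initialization, the $\bar\psi_j^*$ are independent and centred, with covariance at most $\Sigma_j^*/(KL)$. Thus $T$ is centred, with covariance at most $S_M^*/(MKL)$. Since $S_M^*\succeq\alpha I$, the conditional second moment of the leading term is at most
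$$F_M\Big(\frac1{MKL}+\alpha\|\delta\|^2\Big).$$
By Lemma 1, $\mathbb E\|\delta\|^2\le c'/(\varepsilon N)$ with $c'$ independent of $\varepsilon$. The complement of $\mathcal E$ contributes an exponentially small amount. Using (21) and $\alpha=\varepsilon^2$,
$$N\,\mathbb E\|\hat g-g(\theta)\|^2\le\frac{\bar V(\theta)+2\varepsilon}{1-\varepsilon}\Big(\frac1{1-2\varepsilon}+c'\varepsilon\Big)+o(1).$$
This proves statement 1.

**Step 4: Tail.** On $\mathcal E$, equations (11) and (20) give
$$\|\hat g-g(\theta)\|\le c\Big(\|\delta\|+\sum_j\|\bar\psi_j^0\|\Big).$$
Off $\mathcal E$ the error is at most $c\|\delta\|$, because $\hat g$ is bounded and $\|\delta\|>\rho$. Each $\bar\psi_j^0$ is a sum of $K$ martingale differences of size $O(1/N)$. Apply Lemma 1 and Pinelis's inequality at level $\tau+\sqrt{2\log(M+1)}$, and take a union bound. This proves statement 2.

**Step 5: Deviation.** Fix a seed in $\mathcal E$, put $\Delta=\|\xi-\xi'\|_1$, and mark the run on $\xi'$ by primes. Lemma 1 gives $\|\tilde\theta-\tilde\theta'\|\le c\Delta/N$. If this distance exceeds $\rho$, then $\Delta\ge N/c$, and the claim follows from the boundedness of $\hat g$.

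Otherwise both runs proceed to the epochs. We show by induction that $\|h_j-h_j'\|\le c\Delta/N$. This holds for $j=1$. Assume it holds up to $j$, and take $\ell_1$ norms up to the end of epoch $j$. The gains and policies are Lipschitz, and the initial excitations agree. Together with (20), this gives
$$\|r-r'\|_1\le c\Delta+b_1\|\hat d-\hat d'\|_1,\qquad\|\hat d-\hat d'\|_1\le c\Delta+b_2\rho\,\|r-r'\|_1 .$$
Here $b_1$ depends only on the library, and $b_2$ only on the filters $P_\theta$, $\theta\in\Theta'$. Choose $\rho$ so that also $b_1b_2\rho\le1/2$. Then $\|\hat d-\hat d'\|_1\le c\Delta$.

The averages $\bar\psi_j,\Lambda_j,\Sigma_j$ therefore change by at most $c\Delta/N$, and so do $S_j$ and $h_{j+1}$. This completes the induction. Since $M$ does not depend on $N$, (11) gives $\|\hat g-\hat g'\|\le c\Delta/N$. ∎
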